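# Kendall's Tau for Two-Sample Inference under Adaptive Grouping and Follow-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inverse-probability-of-censoring-weighting estimator of Kendall's tau between a group indicator and a right censored failure time. Tai, Wang and Wells (2022) proved its asymptotic normality under two grouping designs, assuming independent subjects and a square-integrable weighted kernel. We let entry, grouping, withdrawal and stopping depend on the outcomes seen so far, and find necessary and sufficient conditions for asymptotic normality on the whole time axis. Over all designs whose numbers at risk concentrate around their limits, the conditions are a finite limiting variance and a negligible tail. Over all designs whose numbers at risk merely converge and obey a lower bound, finite variance must be replaced by a strictly stronger Lorentz $L_{2,1}$ condition. If only this condition fails, there is a design under which the coverage of the usual confidence interval tends to zero. Both sets of conditions are strictly weaker than the kernel condition. When the numbers at risk need not converge, we determine the largest asymptotic bias up to a constant factor and construct a modified estimator that remains asymptotically normal.

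## 1. INTRODUCTION

When two survival curves cross, or a treatment acts with a delay, the hazard ratio is hard to interpret. Tai, Wang and Wells (2022), hereafter TWW, proposed reporting instead Kendall's $\tau_b$ between the group indicator and the failure time. Their inverse-probability-of-censoring-weighting (IPCW) estimator $\hat\tau_b$ is a form of the statistic of Efron (1967). Their main results, Theorems 3 and 4, give its asymptotic normality when the groups are fixed in advance or drawn independently. Both require independent subjects, identically distributed censoring times within each group, and a finite second moment for the IPCW kernel.

For independent subjects much more is known. Gill (1980, 1983) developed martingale methods on the whole line. Stute (1995) and Akritas (2000) treated Kaplan–Meier integrals, and Fernández and Rivera (2020) treated double integrals, all under integrability conditions. For the Mann–Whitney effect restricted to a finite horizon, Dobler and Pauly (2018) allowed ties and Li (2026) obtained efficient covariate-adjusted estimators.

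In many trials, however, the group or the follow-up of one subject depends on the outcomes of others. The martingale structure in time since entry can then be lost (Sellke and Siegmund, 1983; Slud, 1984). Melfi and Page (2000) studied estimation after adaptive allocation. Luo, Xu and Ying (2013) treated the Cox model under response-dependent allocation, and Rühl, Beyersmann and Friedrich (2023) considered event-driven stopping. Recently, Wang et al. (2026) proved asymptotic normality in adaptive experiments with discrete time and uniform overlap. Cui and Papanicolaou (2026) gave concentration bounds at a fixed horizon. These results do not cover $\tau_b$, which depends on times at which the risk sets are nearly empty.

In this article we determine exactly when the theorems of TWW extend to such trials. In Section 2 we describe the designs. In Section 3 we state the necessary and sufficient conditions, of which Theorem 2 is the main one, and treat designs whose risk sets have no limit. Section 4 compares the conditions in two examples, and Section 5 contains concluding remarks. All proofs are in the Supporting Information.

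## 2. KENDALL'S TAU UNDER ADAPTIVE DESIGNS

### 2.1 The designs and the estimator of $\tau_b$

For $\ell=0,1$, let $T^{(\ell)}>0$ have a continuous survival function $S_\ell=1-F_\ell$ and cumulative hazard $\Lambda_\ell$. Put $H=S_0S_1$ and $\xi=\sup\{t:H(t)>0\}$. Then

$$\tau_b=\Pr(T^{(0)}<T^{(1)})-\Pr(T^{(0)}>T^{(1)})=\int_0^\xi H\,(d\Lambda_0-d\Lambda_1).$$

Let $(\mathcal F_s)$ be a filtration in calendar time satisfying the usual conditions. Subjects enter at finite stopping times $\eta_1\le\dots\le\eta_n$. Subject $i$ receives an $\mathcal F_{\eta_i}$-measurable group $X_i\in\{0,1\}$ and leaves at a finite stopping time $\eta_i+Y_i$, by failure ($\delta_i=1$) or censoring ($\delta_i=0$). A subject who is never enrolled has $Y_i=\delta_i=0$. We call time since entry *age*.

We assume only the multiplicative intensity model (Andersen et al., 1993) in calendar time: the counting processes $s\mapsto\delta_i\mathbf 1(\eta_i+Y_i\le s)$ have no common jumps and have compensators

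$$\Lambda_{X_i}\{(s-\eta_i)^+\wedge Y_i\}.\tag{1}$$

Thus every decision may use the past, but not the future. A *design* is a sequence of such trials indexed by $n$, with $S_0$ and $S_1$ fixed.

Let $R_\ell(t)=\sum_i\mathbf 1(Y_i\ge t,X_i=\ell)$. Let $\hat\Lambda_\ell$ and $\hat S_\ell$ be the Nelson–Aalen and Kaplan–Meier estimators, and put $\hat H=\hat S_0\hat S_1$. Define

$$\hat\tau(t)=\int_0^t\mathbf 1\{R_0(u)R_1(u)>0\}\hat H(u-)\{d\hat\Lambda_0(u)-d\hat\Lambda_1(u)\},\qquad\hat\tau_b=\hat\tau(\infty).\tag{2}$$

This is the IPCW estimator of TWW, because $R_\ell(u)=N_\ell\hat S_\ell(u-)\hat G_\ell(u-)$. Here $N_\ell$ is the group size and $\hat G_\ell$ is the Kaplan–Meier estimator for censoring in that group.

### 2.2 Conditions on the risk sets

Fix $p_0,p_1>0$ with $p_0+p_1=1$. Fix also left-continuous censoring survival functions $G_\ell(t)=\Pr(C^{(\ell)}\ge t)$ that are positive on $(0,\xi)$, and put $\rho_\ell=p_\ell S_\ell G_\ell$. These functions serve only as a reference scale. The conditions below are imposed for both groups, with suprema over $0<t<\xi$.

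- A design has **floor** $c\in(0,1]$ if $\sup_t\{cn\rho_\ell(t)-R_\ell(t)\}^+=O_P(1)$.
- It is **stable** if it has a floor and $R_\ell(t)/n\to\rho_\ell(t)$ in probability for $F_\ell$-almost every $t<\xi$.
- It is **concentrated** if, for some random $m_\ell$ with $m_\ell/n\to1$ in probability,

$$\sup_t\frac{|R_\ell(t)-m_\ell\rho_\ell(t)|}{\{1+n\rho_\ell(t)\}^{3/4}}=O_P(1).\tag{3}$$

A concentrated design is stable and has every floor $c<1$.

Suppose that successive members of Group $\ell$ receive independent copies of an independent pair $(T^{(\ell)},C^{(\ell)})$. By Lemma 4 in Web Appendix A, the design is then concentrated under *any* allocation rule with $N_\ell/n\to p_\ell$ in probability. This covers both designs of TWW, as well as response-adaptive randomization with delayed responses.

Stable designs also allow follow-up to be adapted, with no rate of convergence. A floor is guaranteed once a fixed fraction of each group is followed under $G_\ell$, whatever happens to the other subjects.

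## 3. ASYMPTOTIC PROPERTIES FOR RIGHT CENSORED DATA

### 3.1 Asymptotic properties of $\hat\tau_b$ under concentrated designs

Define

$$h_\ell(t)=2\int_t^\xi S_\ell\,dF_{1-\ell},\qquad\sigma^2=\sum_{\ell}\int_0^\xi\frac{h_\ell^2}{\rho_\ell}\,d\Lambda_\ell,$$

with sample versions

$$\hat h_\ell(t)=2\int_{(t,\infty)}\mathbf 1\{R_0(u)R_1(u)>0\}\hat H(u-)\,d\hat\Lambda_{1-\ell}(u),\qquad\hat\sigma^2=n\sum_\ell\int\frac{\hat h_\ell^2}{R_\ell}\,d\hat\Lambda_\ell.$$

The tail condition is

$$H(t)^2/\rho_\ell(t)\to0\quad\text{as }t\uparrow\xi\qquad(\ell=0,1).\tag{T}$$

Throughout, the point mass at zero counts as a normal law.

**Theorem 1**: *The sequence $\sqrt n(\hat\tau_b-\tau_b)$ has a mean-zero normal limit under every concentrated design if and only if (T) holds and $\sigma^2<\infty$. In that case the limit is always $N(0,\sigma^2)$, and $\hat\sigma^2\to\sigma^2$ in probability.*

For independent samples the variance goes back to Efron (1967), and sufficiency is within reach of the methods of Gill (1983). What is new here is the adaptivity and the converse. The theorem also shows that the fixed and random grouping designs have the same limiting variance for every $\tau_b$. TWW noted this for $\tau_b=0$.

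### 3.2 Asymptotic properties of $\hat\tau_b$ under stable designs

Divide $(0,\xi)$ into the intervals $B_{\ell0}=\{G_\ell\ge1/2\}$ and $B_{\ell j}=\{2^{-j-1}\le G_\ell<2^{-j}\}$, $j\ge1$. Put

$$v_{\ell j}=\int_{B_{\ell j}}\frac{h_\ell^2}{\rho_\ell}\,d\Lambda_\ell,\qquad L=\sum_{\ell,j}\sqrt{v_{\ell j}}.\tag{4}$$

Since $\sigma^2=\sum_{\ell,j}v_{\ell j}$, we have $\sigma\le L$.

**Theorem 2**: *The sequence $\sqrt n(\hat\tau_b-\tau_b)$ has a mean-zero normal limit under every stable design if and only if (T) holds and $L<\infty$. In that case the limit is always $N(0,\sigma^2)$, and $\hat\sigma^2\to\sigma^2$ in probability.*

*If (T) holds and $\sigma^2<\infty$ but $L=\infty$, there is a stable two-stage design under which $\hat\sigma^2\to\sigma^2$ and $\sqrt n(\hat\tau_b-\tau_b)\to+\infty$ in probability.*

Theorems 1 and 2 are proved in Web Appendices B and C. When $\sigma>0$, the interval $\hat\tau_b\pm1.96\hat\sigma/\sqrt n$ has limiting coverage 95% in the first case of Theorem 2. Under the design in the second case its coverage tends to zero.

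The sum $L$ appears because a design can make a new data-dependent choice each time $G_\ell$ halves. Each choice creates a bias of order $\sqrt{v_{\ell j}/n}$, and these biases can all have the same sign.

With $d\mu_\ell=h_\ell^2\,d\Lambda_\ell/(p_\ell S_\ell)$, finite variance means $G_\ell^{-1/2}\in L_2(\mu_\ell)$ for both groups. Finiteness of $L$ is the dyadic form of the Lorentz $L_{2,1}$ condition $\int_0^\infty\mu_\ell(G_\ell^{-1/2}>x)^{1/2}dx<\infty$. The same space occurs in the multiplier central limit theorem (Ledoux and Talagrand, 1986).

The support condition of TWW implies that $G_\ell>0$ on $(0,\xi)$. Their kernel condition, under either grouping design, is

$$E(\psi^2)=\int_0^\xi\frac{-dH}{G_0G_1}<\infty.\tag{5}$$

The next result, proved in Web Appendix D, shows that each of Theorems 1 and 2 contains their theorems.

**Proposition 1**: *We have $L\le10\sum_\ell p_\ell^{-1/2}\int_0^\xi(S_\ell/G_\ell)^{1/2}dF_{1-\ell}$. Moreover, (5) implies both (T) and $L<\infty$.*

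### 3.3 Modifications for risk sets that do not converge

Without stability, $L$ measures how far a design can move the estimator.

**Theorem 3**: *Assume (T) and $L<\infty$. Under every design with floor $1/2$, the sequence $\sqrt n(\hat\tau_b-\tau_b)$ is tight, and each subsequential limit $W$ satisfies $(EW^2)^{1/2}\le114L$. Under some design with floor $1/2$, it converges to a limit with $EW\ge L/22$.*

The two bounds are proved in Web Appendices B4 and C3.

Normality can be restored by extracting a fixed-design trial from the adaptive one. Define the *entry rank* of subject $i$ at age $u\le Y_i$ by

$$\kappa_i(u)=\#\{j\le i:X_j=X_i,\ Y_j\ge u\}.$$

Choose $\gamma\in(0,1)$. In Group $\ell$, create $\lfloor\gamma np_\ell\rfloor$ auxiliary subjects with censoring times drawn independently from $G_\ell$, and let $\tilde R_\ell$ be their number at risk. Proceed upward in age. When a real subject of Group $\ell$ fails at age $u$ with entry rank at most $\tilde R_\ell(u)$, assign a failure at $u$ to a uniformly chosen auxiliary subject at risk in that group. Censor all remaining auxiliary subjects at $\inf\{u>0:\tilde R_\ell(u)>R_\ell(u)\text{ for some }\ell\}$.

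Let $\tilde\tau_b$ and $\tilde\sigma^2$ be $\hat\tau_b$ and $\hat\sigma^2$ computed from the auxiliary sample, keeping the factor $n$. The construction uses pre-specified $\gamma$, $p_\ell$ and $G_\ell$. It uses neither $S_\ell$ nor the adaptation rule.

**Theorem 4**: *Assume (T) and $\sigma^2<\infty$. Under every design with floor $c>\gamma$, $\sqrt n(\tilde\tau_b-\tau_b)$ converges to $N(0,\sigma^2/\gamma)$, and $\tilde\sigma^2\to\sigma^2/\gamma$ in probability.*

The proof is in Web Appendix D. Neither stability nor $L<\infty$ is needed. Using a prescribed amount of information to recover normality is an idea from sequential analysis (Lai and Siegmund, 1983). Here the amount is prescribed separately at every age.

## 4. EXAMPLES

### 4.1 Exponential failure and censoring times

Let the failure and censoring hazards be $\lambda_\ell$ and $\lambda_\ell^C$. Then $h_\ell$ is proportional to $H$. By direct integration and Proposition 1, each of (T), $\sigma^2<\infty$ and $L<\infty$ is equivalent to

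$$\lambda_0^C<\lambda_0+2\lambda_1\quad\text{and}\quad\lambda_1^C<\lambda_1+2\lambda_0.$$

Condition (5) requires $\lambda_0^C+\lambda_1^C<\lambda_0+\lambda_1$. For identical groups, the limit on the censoring rate therefore rises from 50% to 75%.

Contrary to a remark of TWW, their support condition does not imply (5). Settings (c) and (d) of their Table 1 have $\lambda_0=\lambda_0^C=\lambda_1^C=1$ and $\lambda_1\in\{1,1/2\}$. They violate (5) but are covered by Theorems 1 and 2.

### 4.2 An example separating the conditions

Let $S_\ell(t)=e^{-t}$ and $G_\ell(t)=e^{-3t}(1+t)^\alpha$ with $0<\alpha\le3$. Then $h_\ell=H$ and $H^2/\rho_\ell=p_\ell^{-1}(1+t)^{-\alpha}$, so (T) holds and $v_{\ell j}\asymp j^{-\alpha}$. Normality holds under all concentrated designs exactly when $\alpha>1$. It holds under all stable designs exactly when $\alpha>2$.

## 5. CONCLUDING REMARKS

Under (T) and $L<\infty$, one variance formula and one confidence interval for $\tau_b$ serve all stable designs. Adaptive grouping alone needs only (T) and finite variance. Adaptive follow-up requires the stronger condition $L<\infty$.

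The converses concern classes of designs. A particular design may give a normal limit when the conditions fail, and the unfavorable designs we construct depend on the true distributions. We have assumed continuous failure times and limiting group proportions in $(0,1)$. Finite-sample performance has not been examined here.

---

# Supporting Information

Integrals $\int_a^b$ are over $(a,b]$, and a subscript minus denotes a left limit. "W.h.p." means with probability tending to one. The constant $K$ may change from line to line. It is absolute in Web Appendices A and C, and may depend on the distributions and the floor in Web Appendix B.

Let $\bar N_\ell(t)$ count the failures of Group $\ell$ by age $t$. Put $dM_\ell=d\bar N_\ell-R_\ell\,d\Lambda_\ell$ and $A_\ell=\hat\Lambda_\ell-\Lambda_\ell$, so that $dA_\ell=dM_\ell/R_\ell$ where $R_\ell>0$. In general $M_\ell$ is *not* a martingale in age.

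## Web Appendix A: Inequalities Valid under Every Design

All intervals in this appendix lie in $(0,t]$ for some $t<\xi$.

### *Web Appendix A1: A Poisson representation*

The next lemma is a Poisson embedding in the tradition of Brémaud and Massoulié (1996), indexed here by age and entry rank.

**Lemma 1**: *(a) Let $f(\ell,r,u)$ be bounded, measurable and complex-valued, and vanish for $u>t$, where $t<\xi$. Then*

$$E\exp\Big[\sum_i\delta_if\{X_i,\kappa_i(Y_i),Y_i\}-\sum_\ell\int\sum_{r=1}^{R_\ell(u)}\{e^{f(\ell,r,u)}-1\}\,d\Lambda_\ell(u)\Big]=1.$$

*(b) Let $P'_{\ell r}$, $r\ge1$, be Poisson processes on $(0,\xi)$ with mean measure $\Lambda_\ell$, independent of each other and of $\mathcal F_\infty$. Let $P_{\ell r}$ consist of the failure ages in Group $\ell$ that occur with entry rank $r$, together with the points of $P'_{\ell r}$ in $\{u:R_\ell(u)<r\}$. Then the $P_{\ell r}$ are independent Poisson processes with mean measure $\Lambda_\ell$.*

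*Proof.* For $j\le i$ and $s>\eta_i$, the event $Y_j\ge s-\eta_i$ is known at time $s$, because $\eta_j\le\eta_i$. Hence $\{X_i,\kappa_i(s-\eta_i),s-\eta_i\}$ is adapted and left-continuous on $s>\eta_i$, and $f$ evaluated there is predictable.

At age $u$, the ranks of those at risk in Group $\ell$ are exactly $1,\dots,R_\ell(u)$. By (1), the variable in (a) is therefore the terminal value of an exponential local martingale in calendar time. This process is bounded, which proves (a).

For (b), take $f\le0$ vanishing for large $r$, and compute $E\exp\{\sum_{\ell,r}\int f\,dP_{\ell r}\}$ by conditioning on $\mathcal F_\infty$. The added points contribute the factor $\exp\{\sum_\ell\int\sum_{r>R_\ell}(e^f-1)d\Lambda_\ell\}$. By (a), the result is $\exp\{\sum_{\ell,r}\int(e^f-1)d\Lambda_\ell\}$, which is the Poisson Laplace functional. ∎

In particular, almost surely no two failures occur at the same age in $(0,\xi)$.

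### *Web Appendix A2: Maximal inequalities*

For a signed measure $\nu$, let $\|\nu\|_I$ be the supremum of $|\nu(J)|$ over intervals $J\subset I$. If $w\ge0$ is monotone, its level sets are intervals, so

$$\|w\,d\nu\|_I\le(\sup_Iw)\,\|\nu\|_I.\tag{S1}$$

Let $I$ be split into intervals $J_1,\dots,J_q$ with points $z_a\in J_a$, and let $w$ have total variation $TV_I(w)$. Applying (S1) to the Jordan decomposition of $w-w(z_a)$ on each side of $z_a$ gives

$$\Big|\int_Iw\,d\nu\Big|\le\Big\{q\max_a|w(z_a)|+TV_I(w)\Big\}\max_a\|\nu\|_{J_a}.\tag{S2}$$

In Lemmas 2 and 3 we omit the group index.

**Lemma 2**: *Let the interval $I$, the bounded functions $f$ and $g\ge0$, and the number $x>0$ be deterministic.*

*(a) There is a random variable $\Gamma$ such that $|\int_Jf\,dM|\le\Gamma$ for every interval $J\subset I$ on which $R\le g$, and*

$$E\Gamma^2\le16\int_If^2g\,d\Lambda,\qquad E\Gamma^4\le K\Big\{\Big(\int_If^2g\,d\Lambda\Big)^2+\int_If^4g\,d\Lambda\Big\}.$$

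*(b) There is a random variable $\Gamma'$ such that $\|fQ^{-1}dM\|_I\le\Gamma'$ for every nonincreasing function $Q$ with $Q\ge x$ and $R\le gQ$ on $I$, and*

$$\|\Gamma'\|_2\le20\Big(x^{-1}\int_If^2g\,d\Lambda\Big)^{1/2}.$$

*If $f=g=1$, then also $E\Gamma'^4\le K\{\Lambda(I)^2x^{-2}+\Lambda(I)x^{-3}\}$. The function $Q$ may depend on all the data.*

*Proof.* Define

$$\Phi(t)=\sum_r\int_{I\cap(0,t]}f\,\mathbf 1(r\le g)\,(dP_r-d\Lambda),$$

and define $\Phi^\circ$ in the same way with $\mathbf 1(r\le g\wedge R)$. The process $\Phi^\circ$ is $\mathcal F_\infty$-measurable. The difference $\Phi-\Phi^\circ$ is a compensated integral of the $P'_r$ over an $\mathcal F_\infty$-measurable set. Hence $\Phi^\circ(t)=E\{\Phi(t)\mid\mathcal F_\infty\}$ and, by right-continuity,

$$\sup_t|\Phi^\circ(t)|\le E\{\sup_t|\Phi(t)|\mid\mathcal F_\infty\}.$$

Where $R\le g$ we have $d\Phi^\circ=f\,dM$ on $I$, so we take $\Gamma=2\sup_t|\Phi^\circ(t)|$. By Lemma 1, $\Phi$ has centered independent increments. The inequalities of Jensen and Doob, with the moments of a Poisson integral, give (a).

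For (b), let $\Gamma_a$ be the variable from (a) for the function $2^{a+1}xg$, $a\ge0$. The set $\{u\in I:2^ax\le Q(u)<2^{a+1}x\}$ is an interval on which $R\le2^{a+1}xg$. By (S1) we may take $\Gamma'=\sum_a\Gamma_a/(2^ax)$. Minkowski's inequality gives both bounds, since $4\sqrt2/(1-2^{-1/2})<20$. ∎

**Lemma 3**: *Let $I$ be a deterministic interval with $\Lambda(I)\le1$, and let $k\ge1$.*

*(a) Split $I$ into $q\le2k$ intervals $J_a$ of equal $\Lambda$-measure. There is a variable $\Omega$ with $E\Omega^4\le K/(qk^2)$ such that $\max_a\|dA\|_{J_a}\le\Omega$ whenever $R\ge k$ on $I$.*

*(b) Outside an event of probability at most $Kk^{-1/8}$, if $R\ge k$ on $I$, then for all functions $w$ of bounded variation,*

$$\Big|\int_Iw\,dA\Big|\le\{2k^{1/4}\sup_I|w|+TV_I(w)\}\,k^{-17/32}.\tag{S3}$$

*Proof.* Apply Lemma 2(b) on each $J_a$ with $f=g=1$, $Q=R$ and $x=k$. Each fourth moment is at most $K/(qk)^2$, and summing proves (a). For (b), take $q=\lceil k^{1/4}\rceil$. Markov's inequality gives $\Pr(\Omega>k^{-17/32})\le Kk^{-1/8}$, and (S2) applies. ∎

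### *Web Appendix A3: Risk sets of independent subjects*

**Lemma 4**: *Let $Y_1,\dots,Y_n$ be independent with $\Pr(Y_i\ge t)=y(t)$. Then*

$$E\max_{m\le n}\sup_t\frac{\{\sum_{i\le m}\mathbf 1(Y_i\ge t)-my(t)\}^2}{\{1+ny(t)\}^{3/2}}\le K.$$

*Proof.* By the quantile transformation it suffices to consider $\Psi_m(x)=\sum_{i\le m}\{\mathbf 1(U_i\le x)-x\}$ with $U_i$ uniform. The process $\Psi_n(x)/(1-x)$ is a martingale. Doob's inequality, and symmetry about $1/2$, give $E\sup_{x\le z}\Psi_n(x)^2\le16nz$. The maximum over $m$ costs a further factor 4. Summing the resulting bounds over $\{nx\le1\}$ and the ranges $\{2^{a-1}<nx\le2^a\}$ gives a series dominated by $K\sum_a2^{-a/2}$. ∎

## Web Appendix B: Sufficiency of the Conditions

### *Web Appendix B1: An exact identity and the limit at a fixed age*

Put $\beta(t)=\int_t^\xi H(d\Lambda_0-d\Lambda_1)$, so that $|\beta|\le H$, $h_0=H-\beta$ and $h_1=H+\beta$. Let $Z_\ell=\hat S_\ell/S_\ell$, $Z=Z_0Z_1$ and

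$$D(t)=\hat\tau(t)+Z(t)\beta(t)-\tau_b.$$

While $R_0R_1>0$ we have $dZ_\ell=-Z_{\ell-}dA_\ell$. Since there are no common jumps, also $dZ=-Z_-(dA_0+dA_1)$. The product rule and $D(0)=0$ give

$$D(t)=\sum_\ell(-1)^\ell\int_0^tZ_-h_\ell\,dA_\ell\qquad\text{if }R_0(t)R_1(t)>0.\tag{S4}$$

For every data set, $\int_t^\infty\hat H_-d\hat\Lambda_\ell\le\hat H(t)$. Therefore

$$\hat h_\ell\le2\hat H,\qquad|\hat\tau_b-\tau_b-D(t)|\le2\hat H(t).\tag{S5}$$

Define

$$U(t)=n^{-1/2}\sum_\ell(-1)^\ell\int_0^t\frac{h_\ell}{\rho_\ell}\,dM_\ell,\qquad\sigma^2(t)=\sum_\ell\int_0^t\frac{h_\ell^2}{\rho_\ell}\,d\Lambda_\ell.$$

**Lemma 5**: *Under a stable design and for fixed $t<\xi$, we have $\sup_{u\le t}|Z_\ell(u)-1|=O_P(n^{-1/2})$ and $\sqrt nD(t)=U(t)+o_P(1)$. Moreover, $U(t)$ converges to $N\{0,\sigma^2(t)\}$.*

*Proof.* The floor gives $R_\ell\ge cn\rho_\ell(t)/2$ on $(0,t]$ w.h.p. By Lemma 2(b), $\|dA_\ell\|_{(0,t]}=O_P(n^{-1/2})$. Since $dZ_\ell=-\hat S_{\ell-}S_\ell^{-1}dA_\ell$, two applications of (S1) prove the first claim.

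Next, w.h.p.,

$$\sqrt nD(t)-U(t)=\sqrt n\sum_\ell(-1)^\ell\int_0^tw_\ell\,dA_\ell,\qquad w_\ell=h_\ell\Big(Z_--\frac{R_\ell}{n\rho_\ell}\Big).$$

The variation of $w_\ell$ is bounded by a constant depending on $t$. Also $w_\ell\to0$ in probability at $\Lambda_\ell$-almost every point. Split $(0,t]$ into finitely many intervals of $\Lambda_\ell$-measure at most 1. On each, apply (S2) with such points $z_a$, together with Lemma 3(a). For fixed $q$, the contribution is at most $\{o_P(1)+K_t\}\sqrt n\,\Omega$, where $\|\sqrt n\,\Omega\|_4\le K_tq^{-1/4}$. Letting $n\to\infty$ and then $q\to\infty$ proves the second claim.

Finally, apply Lemma 1(a) with $f_\ell=\mathrm i\vartheta(-1)^\ell n^{-1/2}h_\ell/\rho_\ell$ on $(0,t]$, for real $\vartheta$. This gives

$$E\exp\Big\{\mathrm i\vartheta U(t)-\sum_\ell\int_0^t(e^{f_\ell}-1-f_\ell)R_\ell\,d\Lambda_\ell\Big\}=1.$$

The sum is bounded because $R_\ell\le n$, and it converges in probability to $-\vartheta^2\sigma^2(t)/2$. This proves the last claim. ∎

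### *Web Appendix B2: Linearization on the whole line*

In this subsection we assume only (T) and a floor $c$.

Choose $0=u_0<u_1<\cdots$ with $H(u_i)=2^{-i}$, and let $I_i=(u_i,u_{i+1}]$. Then $\Lambda_\ell(I_i)\le\log2$. By (T), $e_i=\max_\ell\sup_{I_i}2\cdot4^{-i}/(c\rho_\ell)$ tends to zero. Put

$$\epsilon_i=\sup_je_j2^{-(i-j)^+},\qquad k_i=n4^{-i}/\epsilon_i.$$

Then $\epsilon_i\downarrow0$ and $\epsilon_{i+1}\ge\epsilon_i/2$. Consequently

$$k_i/4\le k_{i+1}\le k_i/2,\qquad n4^{-i}\le Kk_i,\qquad cn\rho_\ell/2\ge k_i\ \text{ on }I_i.$$

For large $n$, let $i_n$ be the largest $i$ with $n4^{-i}\ge\sqrt{\epsilon_i}$, and let $t_n=u_{i_n+1}$. Then $t_n\uparrow\xi$ and $k_{i_n}\ge\epsilon_{i_n}^{-1/2}\to\infty$. Hence

$$nH(t_n)^2\to0,\qquad n\rho_\ell(t_n)\to\infty,\qquad\sum_{i\le i_n}k_i^{-a}\to0\ \text{ for every }a>0.\tag{S6}$$

By the floor, w.h.p. $R_\ell\ge cn\rho_\ell/2$ on $(0,t_n]$. By Lemma 3(b) and (S6), w.h.p. (S3) also holds on every $I_i$, $i\le i_n$, with $k=k_i$ and for both groups. We work on this event.

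Taking indicators of intervals in (S3) gives $\|dA_\ell\|_{I_i}\le4k_i^{-1/4}$. Two applications of (S1) then give

$$\sup_{I_i}|Z_\ell-Z_\ell(u_i)|\le8k_i^{-1/4}Z_\ell(u_i).$$

Thus, for large $n$ and $i\le i_n$,

$$\sup_{u\le u_{i+1}}|Z_\ell(u)-1|\le\prod_{j\le i}(1+8k_j^{-1/4})-1\le Kk_i^{-1/4}.\tag{S7}$$

In particular, $Z_\ell\le2$ on $(0,t_n]$.

On $I_i$, each of $Z_{\ell-}$ and $Z_-$ is a product of two monotone functions and has variation at most $K$. Let $\omega_\ell$ be either $1$ or $Z_{\ell-}$, and put $w=h_\ell(Z_--\omega_\ell)$. Since $h_\ell$ is monotone and at most $2H$,

$$\sup_{I_i}|w|\le K2^{-i}k_i^{-1/4},\qquad TV_{I_i}(w)\le K2^{-i}.$$

By (S3), $\sqrt n|\int_{I_i}w\,dA_\ell|\le Kk_i^{-1/32}$, and the sum of these bounds tends to zero. Combining this with (S4)–(S6), we obtain for each fixed $i\ge0$ and either choice of $\omega_\ell$,

$$\sqrt n(\hat\tau_b-\tau_b)=\sqrt nD(u_i)+\sqrt n\sum_\ell(-1)^\ell\int_{u_i}^{t_n}\omega_\ell h_\ell\,dA_\ell+o_P(1).\tag{S8}$$

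### *Web Appendix B3: Normality in Theorem 1*

Assume (T), $\sigma^2<\infty$ and (3). By (S6), uniformly on $(0,t_n]$,

$$|R_\ell/(m_\ell\rho_\ell)-1|\le O_P(1)(n\rho_\ell)^{-1/4}.$$

In particular, w.h.p. $n\rho_\ell/2\le R_\ell\le2n\rho_\ell$ there.

Partition $(0,t_n]$ into the nonempty intervals $\{2k\le n\rho_\ell<4k\}$, with $k$ a power of 2. The smallest such $k$ tends to infinity. Each interval has $\Lambda_\ell$-measure at most $\log2$. On it, $R_\ell\ge k$ and, by (T), $h_\ell\le K\sqrt{k/n}$. Thus, w.h.p. and uniformly over the intervals, $w=h_\ell\{1-R_\ell/(m_\ell\rho_\ell)\}$ satisfies

$$\sup|w|\le O_P(1)k^{-1/4}\sqrt{k/n},\qquad TV(w)\le K\sqrt{k/n}.$$

Lemma 3(b) and a union bound give $\sqrt n|\int_0^{t_n}w\,dA_\ell|\le O_P(1)\sum_kk^{-1/32}=o_P(1)$. Hence

$$\sqrt n\int_0^{t_n}h_\ell\,dA_\ell=\frac n{m_\ell}\,n^{-1/2}\int_0^{t_n}\frac{h_\ell}{\rho_\ell}\,dM_\ell+o_P(1).$$

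Apply Lemma 2(a) with $g=2n\rho_\ell$. It shows that the normalized integral on the right is $O_P(1)$, so (S8) with $i=0$ and $\omega_\ell=1$ yields

$$\sqrt n(\hat\tau_b-\tau_b)=U(t_n)+o_P(1).\tag{S9}$$

The same lemma shows that, for fixed $t$, $|U(t_n)-U(t)|$ is w.h.p. bounded by a variable with $L_2$ norm at most $8\{\sigma^2-\sigma^2(t)\}^{1/2}$. Using Lemma 5 and letting $t\uparrow\xi$ gives the limit $N(0,\sigma^2)$.

### *Web Appendix B4: Normality in Theorem 2 and the upper bound in Theorem 3*

Assume (T), $L<\infty$ and a floor $c$. The function $Q_\ell=R_\ell/\hat S_{\ell-}$ is nonincreasing where $R_\ell>0$, because $R_\ell(u+)\le R_\ell(u)-\Delta\bar N_\ell(u)$. Moreover,

$$Z_{\ell-}h_\ell\,dA_\ell=\frac{h_\ell}{S_\ell}\,\frac{dM_\ell}{Q_\ell}.$$

On the event of B2, we have $R_\ell\le2S_\ell Q_\ell$ and $Q_\ell\ge cnp_\ell2^{-j-3}$ on $B_{\ell j}\cap(0,t_n]$. Apply Lemma 2(b) on $B_{\ell j}\cap(u_i,t_n]$ with $f=h_\ell/S_\ell$, $g=2S_\ell$ and $x=cnp_\ell2^{-j-3}$, and use $2^j\le1/G_\ell$ on $B_{\ell j}$. The second term of (S8), with $\omega_\ell=Z_{\ell-}$, is then w.h.p. bounded in absolute value by a variable with $L_2$ norm at most

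$$\frac{80}{\sqrt c}\sum_{\ell,j}\Big(\int_{B_{\ell j}\cap(u_i,\xi)}\frac{h_\ell^2}{\rho_\ell}\,d\Lambda_\ell\Big)^{1/2}.\tag{S10}$$

For $i=0$ and $c=1/2$ this is at most $114L$. Tightness and the upper bound in Theorem 3 follow, the latter by Fatou's lemma.

Since $L<\infty$, (S10) tends to zero as $i\to\infty$. Under a stable design, Lemma 5 and (S8) therefore give the limit $N(0,\sigma^2)$.

### *Web Appendix B5: Consistency of $\hat\sigma^2$*

Assume only (T), $\sigma^2<\infty$ and stability, and work on the event of B2. By (S5) and the bound preceding it, ages beyond $t_n$ contribute at most $8n\hat H(t_n)^2\to0$ to $\hat\sigma^2$.

For $u\in I_i$, $i\le i_n$, write

$$(\hat h_\ell-h_\ell)(u)=2\int_u^{t_n}\hat H_-\,dA_{1-\ell}+2\int_u^{t_n}H(Z_--1)\,d\Lambda_{1-\ell}+(\hat h_\ell-h_\ell)(t_n).$$

By (S1), (S5), (S7) and $k_{j+1}\ge k_j/4$, its absolute value is at most

$$K\sum_{j=i}^{i_n}2^{-j}k_j^{-1/4}+KH(t_n)\le K\{2^{-i}k_i^{-1/4}+H(t_n)\}.$$

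On $I_i$ we have $R_\ell\ge k_i$, and $\hat\Lambda_\ell(I_i)\le2$ for large $n$. So

$$n\int_0^{t_n}\frac{(\hat h_\ell-h_\ell)^2}{R_\ell}\,d\hat\Lambda_\ell\le K\sum_{i\le i_n}k_i^{-1/2}\to0.$$

By (S1), $n|\int_0^{t_n}h_\ell^2R_\ell^{-1}dA_\ell|\le K\sum_{i\le i_n}k_i^{-1/4}\to0$. Finally, $n/R_\ell\le2/(c\rho_\ell)$ on $(0,t_n]$. Stability and dominated convergence then give

$$n\int_0^{t_n}h_\ell^2R_\ell^{-1}d\Lambda_\ell\to\int_0^\xi h_\ell^2\rho_\ell^{-1}d\Lambda_\ell$$

in probability. The triangle inequality in $L_2(nR_\ell^{-1}d\hat\Lambda_\ell)$ completes the proof. ∎

## Web Appendix C: Necessity of the Conditions

In the *fixed design*, $n_\ell=np_\ell+O(1)$ subjects enter Group $\ell$ at time zero and are censored independently according to $G_\ell$. In C1 and C2 we assume that a mean-zero normal limit exists under every concentrated design. Since concentrated designs are stable, the conclusions apply to both Theorems 1 and 2.

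### *Web Appendix C1: The variance is finite*

Fix a continuity point $t<\xi$ of $G_0$ and $G_1$, and put $x_\ell=n\rho_\ell(t)$. Modify the fixed design at age $t$. Among those still under observation in Group $\ell$, retain the first $\lfloor x_\ell-x_\ell^{3/4}\rfloor$, or all if there are fewer, and withdraw the rest. W.h.p. enough subjects are available.

On that event, the conditional mean of $R_\ell(u)$ for $u>t$ differs from $n\rho_\ell(u)$ by at most $1+\{n\rho_\ell(u)\}^{3/4}$. By Lemma 4, the left side of (3), with $m_\ell=n$ and restricted to this event, has second moment at most $K$. The bound does not depend on $t$.

The design is thus concentrated. Lemma 5 and (S5), applied at ages tending to $\xi$, show that $\hat\tau_b\to\tau_b$ in probability.

Let $\hat\tau^+$ be the statistic (2) computed from the retained subjects alone, and let $\tau^+=\beta(t)/H(t)$. On the event above their numbers are deterministic, so $\hat\tau^+$ may be taken independent of the data up to age $t$. Moreover,

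$$\hat\tau_b-\tau_b=D(t)+\hat H(t)(\hat\tau^+-\tau^+).$$

It follows that $\hat\tau^+\to\tau^+$ in probability. By Lemma 5,

$$\sqrt n(\hat\tau_b-\tau_b)=\sqrt nD(t)+\sqrt nH(t)(\hat\tau^+-\tau^+)+o_P(1).$$

The two leading terms are independent, and the first converges to $N\{0,\sigma^2(t)\}$. Therefore

$$\limsup_n\Pr(\sqrt n|\hat\tau_b-\tau_b|\le1)\le2/\sigma(t).$$

If $\sigma^2=\infty$, let $t$ increase to $\xi$ sufficiently slowly with $n$. By the uniform moment bound, the resulting design is concentrated. Under it the displayed probability tends to zero, a contradiction.

### *Web Appendix C2: Condition (T) holds*

Put $\rho_*=\rho_0\wedge\rho_1$, which tends to zero at $\xi$. We first show that $\beta^2/\rho_*\to0$.

If not, there are $\epsilon>0$ and $z_j\uparrow\xi$ with $\beta(z_j)^2\ge\epsilon^2\rho_*(z_j)$ and all $\beta(z_j)$ of one sign. Fix a large $x$. Passing to a subsequence, the integers $n(j)=\lceil x/\rho_*(z_j)\rceil$ are distinct. For $n=n(j)$, use the fixed design but withdraw, at age $z_j$, a group attaining $\rho_*(z_j)$. For other $n$, use the fixed design. This design is concentrated, because $n\rho_*(z_j)\le x+1$.

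Take $n=n(j)$. Age now equals calendar time, so $M_0$ and $M_1$ are orthogonal martingales. Let $\chi$ be the predictable indicator that $Z_-\le2$ and $R_\ell\ge n\rho_\ell/2$ for both groups. Since $\int_0^zd\Lambda_\ell/\rho_\ell\le1/\rho_\ell(z)$,

$$E\Big(\int_0^{z_j}\chi\,dZ\Big)^2\le\frac{16}x,\qquad nE\Big(\int_0^{z_j}\chi\,dD\Big)^2\le8\sigma^2.$$

By Lemma 4, the bounds on $R_\ell$ hold throughout $(0,z_j]$ with probability at least $1-Kx^{-1/2}$. Now use Doob's inequality up to the first age at which $Z$ exceeds 2, and Chebyshev's inequality. For $x$ large enough, with probability at least $3/4$ for every $j$,

$$\chi\equiv1\text{ on }(0,z_j],\qquad Z(z_j)\ge\tfrac12,\qquad\sqrt n|D(z_j)|\le\epsilon\sqrt x/4.$$

But $\hat\tau_b-\tau_b=D(z_j)-Z(z_j)\beta(z_j)$ and $\sqrt n|\beta(z_j)|\ge\epsilon\sqrt x$. So with probability at least $3/4$, $\sqrt n(\hat\tau_b-\tau_b)$ has a fixed sign and absolute value at least $\epsilon\sqrt x/4$. This contradicts a mean-zero normal limit.

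Now fix $t$ and choose $t'>t$ with $H(t')=H(t)/2$. There are two cases.

If $|\beta(u)|>H(t)/8$ for some $u\in[t,t']$, then $H(t)^2/\rho_\ell(t)\le64\beta(u)^2/\rho_*(u)$.

Otherwise $h_\ell\ge3H(t)/8$ on $[t,t']$, and

$$2\int_t^{t'}H\,d\Lambda_\ell=h_{1-\ell}(t)-h_{1-\ell}(t')\ge H(t)/4.$$

Then $\Lambda_\ell(t')-\Lambda_\ell(t)\ge1/8$, so that $H(t)^2/\rho_\ell(t)\le57\int_t^\xi h_\ell^2\rho_\ell^{-1}d\Lambda_\ell$.

Both bounds tend to zero as $t\uparrow\xi$. This proves (T) and completes Theorem 1. ∎

### *Web Appendix C3: Two-stage designs*

We adapt the device of choosing a second-stage sample size to maximize an error (Proschan and Hunsberger, 1995), making one choice for each of many age intervals.

Assume (T) and $\sigma^2<\infty$. Let $\mathcal J$ be a finite set of pairs $(\ell,j)$ with $v_{\ell j}>0$ and with all $j$ of the same parity. For $\theta\in\{1/2,1\}^{\mathcal J}$ define, on $(0,\xi)$,

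$$G_\ell^\theta=\begin{cases}\theta_{\ell j}G_\ell&\text{on }B_{\ell j},\quad(\ell,j)\in\mathcal J,\\2^{-j-2}&\text{on }B_{\ell,j+1},\quad(\ell,j)\in\mathcal J,\\G_\ell&\text{elsewhere.}\end{cases}$$

This function is nonincreasing, left-continuous, and lies between $G_\ell/2$ and $G_\ell$.

In the first stage, follow $\lfloor n_\ell/2\rfloor$ subjects of each group under $G_\ell$. After they have all left, enroll the rest and censor them under $G^\theta_\ell$.

For deterministic $\theta$, Lemma 4 shows that this design is concentrated relative to

$$\rho_\ell^\theta=p_\ell S_\ell(G_\ell+G_\ell^\theta)/2\in[3\rho_\ell/4,\rho_\ell].$$

So (S9) holds with $\rho^\theta_\ell$ in place of $\rho_\ell$. Its integrals can be extended to $\xi$, since the omitted part has mean zero and variance tending to zero. There are finitely many $\theta$, so the expansion remains true when $\theta$ is selected from the first-stage data.

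Let $M'_\ell$ be the first-stage part of $M_\ell$, and put

$$V_{\ell j}^{(n)}=(-1)^\ell n^{-1/2}\int_{B_{\ell j}}\frac{h_\ell}{\rho_\ell}\,dM'_\ell.$$

Select $\theta_{\ell j}=1/2$ if $V^{(n)}_{\ell j}>0$, and $\theta_{\ell j}=1$ otherwise. The first-stage contribution of $B_{\ell j}$ to (S9) is then $V^{(n)}_{\ell j}+\frac13(V^{(n)}_{\ell j})^+$. Outside the selected intervals, $\rho^\theta_\ell$ does not depend on $\theta$.

Apply the multivariate central limit theorem to the first stage and to each of the finitely many possible second stages. It shows that $\sqrt n(\hat\tau_b-\tau_b)$ converges to

$$W=W_0+\frac13\sum_{\mathcal J}V_{\ell j}^+,$$

where the $V_{\ell j}$ are independent $N(0,v_{\ell j}/2)$ variables. Here $W_0$ is the sum of a centered first-stage term and a conditionally centered second-stage term, and $EW_0^2\le(4\sigma/3)^2$. Hence

$$EW=\frac1{6\sqrt\pi}\sum_{\mathcal J}\sqrt{v_{\ell j}},\qquad\operatorname{Var}(W)\le3\sigma^2.\tag{S11}$$

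Apply Lemma 4 to the first stage and, conditionally, to the second. Uniformly in $\mathcal J$ and $n$,

$$E\sup_t\frac{\{R_\ell(t)-n\rho_\ell^\theta(t)\}^2}{\{1+n\rho_\ell(t)\}^{3/2}}\le K.\tag{S12}$$

In particular, these designs have floor $1/2$.

If $L<\infty$, one parity carries at least half of the sum (4). Since $12\sqrt\pi<22$, (S11) gives the lower bound in Theorem 3.

If $L=\infty$, then for each integer $a\ge1$ we can choose $\mathcal J$ with all $j\ge a$ and $EW\ge2a$. By (S11), $\Pr(W>a)\ge1-3\sigma^2/a^2$. Letting $a$ increase sufficiently slowly with $n$ gives a design under which $\sqrt n(\hat\tau_b-\tau_b)\to+\infty$ in probability.

For each fixed $t<\xi$ we have $G_\ell(t)>0$, so eventually $\rho^\theta_\ell(t)=\rho_\ell(t)$. By (S12) this design is stable, and B5 gives $\hat\sigma^2\to\sigma^2$. Together with C1 and C2, this completes Theorem 2. ∎

## Web Appendix D: Remaining Proofs

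### *Web Appendix D1: Proof of Theorem 4*

Run the auxiliary construction on $(0,\xi)$ without the final stopping rule. At age $u$, use the points of the processes $P_{\ell r}$ of Lemma 1 with $r\le R^*_\ell(u)$, where $R^*_\ell$ is the resulting number at risk.

Condition on the auxiliary censoring times, and use the filtration in age generated by the $P_{\ell r}$ and the uniform choices. Each auxiliary subject at risk has intensity $R^*_\ell\,d\Lambda_\ell/R^*_\ell=d\Lambda_\ell$, and there are no common jumps. The compensator of a multivariate counting process, given as a function of its own past, determines its law (Jacod, 1975).

This sample therefore has exactly the law of a fixed design with group sizes $\lfloor\gamma np_\ell\rfloor$. By Lemma 4 it is concentrated relative to $\gamma\rho_\ell$, for which the limiting variance is $\sigma^2/\gamma$.

Let $t_n$ be the sequence of B2 for this sample, and take $\gamma<c'<c$. Since $n\rho_\ell(t_n)\to\infty$, w.h.p.

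$$R^*_\ell\le c'n\rho_\ell\le R_\ell\quad\text{on }(0,t_n].$$

On this event every point used up to age $t_n$ is a real failure. The sample thus agrees up to $t_n$ with the one defined in Section 3.3. The arguments of B2, B3 and B5 use later ages only through (S5) and the bound preceding it, which hold for every data set. They therefore give both conclusions. ∎

### *Web Appendix D2: Proof of Proposition 1*

By Minkowski's integral inequality,

$$\sqrt{v_{\ell j}}\le2\int_0^\xi S_\ell(u)\Big(\int_{B_{\ell j}\cap(0,u)}\frac{d\Lambda_\ell}{\rho_\ell}\Big)^{1/2}dF_{1-\ell}(u).$$

The inner integral vanishes unless $2^j\le1/G_\ell(u)$, and it is at most $2^{j+1}/\{p_\ell S_\ell(u)\}$. The sum of $2^{(j+1)/2}$ over these $j$ is at most $5G_\ell(u)^{-1/2}$. This proves the bound on $L$.

Under (5),

$$\frac{H(t)}{G_0(t)G_1(t)}\le\int_t^\xi\frac{-dH}{G_0G_1}\to0\qquad\text{as }t\uparrow\xi.$$

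Since $H^2/(S_\ell G_\ell)\le H/(G_0G_1)$, condition (T) follows. The same display gives $S_\ell/G_\ell\le E(\psi^2)/S_{1-\ell}$. As $\int S_{1-\ell}^{-1/2}dF_{1-\ell}\le2$, we conclude that $L<\infty$. ∎
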